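# Obscurable Fishermen in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

An applicant with $k$ optional features on her CV can try all $2^k$ ways of hiding them and accept the best noisy offer. An analyst who sees only accepted offers wants the linear policy $\mathbf w\in\mathbb R^d$ behind them. The existing guarantee for this "obscurable fisherman" problem has squared error $\mathrm{poly}(2^k)\log n/n$ and running time exponential in $k$. Under the same hypotheses, we obtain squared error $\mathrm{poly}(d)/n$ in polynomial time. More generally, if obscuration moves the mean offer by at most $\Delta$ noise standard deviations, the problem is governed by $K=\exp(\Delta\sqrt k+\Delta^2)$ rather than by $2^k$. Our estimators are polynomial in $K$ for arbitrary bounded, nondegenerate feature distributions, and we prove that a power of $K$ is necessary. Finally, an unlabeled sample of complete applications removes $K$ from the error altogether.

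## 1 Introduction

We return to the village of Roy [15], in the version introduced in [1].

Every villager wants a fishing job. Some entries of the application are optional, and firms replace each blank with its conditional expectation given the rest. A villager submits every version of her application and takes the highest offer. A statistician later collects the accepted applications and their incomes. With a hundred optional entries, she may never see a complete application, or the same set of blanks twice. She asks:

*Can I learn what makes a good fisherman without seeing every kind of application?*

The answer proposed in [1] lifts the data to a self-selection problem with $2^k$ linear models and applies the algorithm of Cherapanamjeri et al. [4]. The resulting bound [1, Theorem 3.3 and Corollary 3.1] is

$$\|\hat{\mathbf w}-\mathbf w\|^2\le \mathrm{poly}(\sigma,2^k,1/\alpha,B,C)\,\frac{\log n}{n},$$

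with running time polynomial in $2^k$. Here $\sigma$ is the noise level, $\alpha$ is a survival probability, and $B,C$ are norm bounds. An efficient estimator is left open there.

Section 2 sets up the model. In Section 3 we prove the following.

- Under the hypotheses of [1], squared error $\sigma^2(Cd/\alpha)^{O(1)}/n$ is attainable in polynomial time (Corollary 3.1). This follows from a more general result whose cost is polynomial in $K$ (Theorem 3.1).
- A learner who knows only the conditional expectations needs $K^{\Omega(1)}$ samples (Theorem 3.2). For constant $\Delta$, the worst-case sample complexity is therefore $2^{\Theta(\sqrt k)}$.
- With unlabeled complete applications, the rate $1/n$ holds with no survival assumption and no dependence on $K$. This estimator runs in polynomial time for independent features (Theorem 3.3).

Section 4 lists what remains open. All proofs are in the appendix.

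### 1.1 Related works

The model is due to [1], and we know of no later guarantee for it. It builds on the known-index model of Cherapanamjeri et al. [4]. Their unknown-index model has been studied by Gaitonde and Mossel [8], Kalavasis et al. [11] and Zhou [18], the last obtaining time polynomial in the number of alternatives. These works observe all covariates, and their costs grow at least polynomially with the number of alternatives, which here is $2^k$. Our features are missing not at random in the sense of Rubin [16]. Krishnaswamy et al. [12] and Liu and Garg [13] design decision rules for strategically withheld data.

We borrow several ideas. Using extreme observations to escape selection is known as identification at infinity; see Heckman [10], Andrews and Schafgans [2] and, for extreme outcomes, D'Haultfœuille and Maurel [6]. Fitting weights so that a subsample reproduces population moments is calibration, as in Deville and Särndal [5] and Graham et al. [9]. Theorem 3.3 is a method of simulated moments (McFadden [14]). Its objective is related to the perturbed-maximum losses of Berthet et al. [3], except that we square the maximum so that observed incomes supply curvature. Its simulator uses rounding and counting as in Dyer [7]. The lower bound uses standard additive secret sharing and Bernstein functions [17].

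## 2 Model

### 2.1 Agents

Each agent (she) independently draws $\mathbf x\in\mathbb R^d$ from a distribution $\mathcal D$. The first $k$ features are optional, where $1\le k<d$. The rest, $\mathbf u=(x_{k+1},\dots,x_d)$, are mandatory. An *obscuration pattern* is a set $S\subseteq[k]$ of hidden indices. There are $N=2^k$ patterns.

**Definition 2.1 (Expected feature vector).** *For a pattern $S$, let $\mathbf z_S:=\mathbb E[\mathbf x\mid \mathbf x_{[d]\setminus S}]$ and $\mu_S:=\mathbf w^\top\mathbf z_S$. Write $\mathbf z_\circ:=\mathbf z_{[k]}=\mathbb E[\mathbf x\mid\mathbf u]$.*

The agent draws independent noises $\varepsilon_S\sim\mathcal N(0,\sigma^2)$ and selects

$$y:=\max_S(\mu_S+\varepsilon_S),\qquad S^\star:=\arg\max_S(\mu_S+\varepsilon_S),\qquad \mathbf z:=\mathbf z_{S^\star}.$$

### 2.2 Learner

The learner (he) knows $\sigma$, receives $n$ independent copies of $(S^\star,\mathbf x_{[d]\setminus S^\star},y)$, and estimates $\mathbf w$. He does not know $\mathcal D$.

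Norms are Euclidean or operator norms, and $\hat{\mathbb E}$ denotes a sample average. We write $\phi,\Phi$ for the standard normal density and distribution function. Running times count real arithmetic operations, random draws, conditional expectation queries, and evaluations of elementary functions, $\Phi$ and $\Phi^{-1}$. All $O(\cdot)$ constants are absolute.

## 3 Estimation without a reduction

Our first assumption is Assumption 3.1 of [1]. It makes $\mathbf z$ and $\mathbf z_\circ$ observable.

**Assumption 3.1 (Known conditional expectations).** *The learner can evaluate $\mathbf z_S$ from $S$ and $\mathbf x_{[d]\setminus S}$.*

**Assumption 3.2 (Boundedness).** *$\|\mathbf w\|\le B$ and $\|\mathbf x\|\le C$ almost surely, for known $B,C$.*

**Definition 3.1 (Obscuration advantage).** *Let $\Delta$ be a known number such that $|\mu_S-\mathbf w^\top\mathbf z_\circ|\le\sigma\Delta$ for all $S$, almost surely. Set*
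$$K:=\exp(\Delta\sqrt k+\Delta^2).$$

The choice $\Delta=2BC/\sigma$ is always allowed. The best choice can be far smaller, because the coefficients of mandatory features do not affect it.

### 3.1 Estimating $\mathbf w$ from high offers

**Theorem 3.1 (Efficient estimation).** *Suppose Assumptions 3.1 and 3.2 hold. There is $\Pi=(KCd)^{O(1)}$ such that, for $n\ge\Pi$, each of the following bounds is attained with probability at least $.99$ by an algorithm running in time $\mathrm{poly}(n,d,K,C,B/\sigma)$.*

*(a) If $\mathbb E[\mathbf x\mathbf x^\top]\succeq I$, then $\|\hat{\mathbf w}-\mathbf w\|^2\le\sigma^2\Pi\,n^{-3/5}$.*

*(b) If $\mathbb E[\mathbf z_\circ\mathbf z_\circ^\top]\succeq I$, then $\|\hat{\mathbf w}-\mathbf w\|^2\le\sigma^2\Pi/n$.*

By Jensen's inequality, the hypothesis of (b) implies that of (a). In the lemmas and proofs we divide $y$, $\mathbf w$ and $B$ by $\sigma$, so that $\sigma=1$. Define $r$, $b$, $h$ and $H$ by

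$$r:=\phi/\Phi,\qquad \Phi(b)^N=e^{-1},\qquad h:=\frac1{b+1},\qquad H(t):=bt+t^2 .$$

The number $b=\Theta(\sqrt k)$ is the typical size of the largest noise.

**Definition 3.2 (Window weights).** *For a threshold $\tau=\tau(\mathbf u)$ and a candidate $\mathbf v\in\mathbb R^d$, let*
$$W_\tau(\mathbf v):=\frac{\mathbb 1\{\tau\le y<\tau+h\}}{Nh\,r(y-\mathbf v^\top\mathbf z)},\qquad Q_\tau:=\frac1h\int_\tau^{\tau+h}\mathbb 1\{y\le s\}\,ds .$$

Both are computable from a single observation. The key fact is that, at $\mathbf v=\mathbf w$, the weights turn the strategic pattern into a uniformly random one.

**Lemma 3.1 (Weighted patterns are uniform).** *Let $A(s):=\Pr(y\le s\mid\mathbf x)$. For every bounded $f$, possibly depending on $\mathbf x$,*
$$\mathbb E[W_\tau(\mathbf w)f(S^\star,y)\mid\mathbf x]=\frac1h\int_\tau^{\tau+h}A(s)\,\frac1N\sum_S f(S,s)\,ds .$$
*In particular, $\mathbb E[W_\tau(\mathbf w)\mid\mathbf x]=\mathbb E[Q_\tau\mid\mathbf x]\le1$.*

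All of the unobserved competition among patterns is contained in the factor $A(s)$. We place the window high enough that $A\approx1$, but low enough that the weights stay polynomial.

**Definition 3.3 (Valid threshold).** *For $0<\eta<1/2$, let $t_\eta>0$ solve $bt+t^2/2=\log(1/\eta)$. A threshold $\tau$ is $(\eta,T)$-valid if there is an event $G$, determined by $\mathbf u$, such that $\Pr(G^c)\le\eta$ and, on $G$,*
$$b+t_\eta\le s-\mu_S\le b+T\quad\text{for all } S \text{ and all } s\in[\tau,\tau+h].$$
*We then write $P:=1/(Nh\,r(b+T))$ and $D:=b+T+4$.*

The tower property gives $\mathbb E\mathbf z_S=\mathbb E\mathbf z_\circ$ for every fixed $S$. So, for a valid threshold, $\mathbf w$ nearly solves $\mathbb E[\mathbf z_\circ-W_\tau(\mathbf v)\mathbf z]=0$. The left side is the gradient of a convex function of only $d$ variables.

**Lemma 3.2 (A valid threshold suffices).** *Let $\mathbb E[\mathbf x\mathbf x^\top]\succeq I$ and $c_1=10^6$. Suppose that $\tau$ is $(\eta,T)$-valid and $c_1C^4D\eta\le1$. Given $n\ge(1+P)/\eta^2$ fresh observations, Algorithm 2 returns $\hat{\mathbf v}$ with $\|\hat{\mathbf v}-\mathbf w\|\le c_1C^3\eta$ with probability at least $.998$. Its running time is $\mathrm{poly}(n,d,B,C)$.*

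**Lemma 3.3 (A valid threshold can be found).** *With probability at least $.998$, Algorithm 1 returns an $(\eta,T)$-valid threshold with $H(T)=O(\log(Kd/\eta))$. It uses $O(d/\eta^2)$ observations and time $\mathrm{poly}(d,B,C,1/\eta)$.*

These two lemmas give a pilot estimate of any inverse-polynomial accuracy. Recentering the window at the pilot gives part (a). For part (b), we use the exact identity $\mathbb E[\mathbf z_\circ(Q_\tau-W_\tau(\mathbf w))]=0$. Subtracting this identity at two adjacent windows produces an unbiased equation whose Jacobian is close to $\mathbb E[\mathbf z_\circ\mathbf z_\circ^\top]$.

### 3.2 Comparison with the good fisherman reduction

The reduction of [1] first shifts the optional features so that $w_jx_j\ge0$, and adds an intercept. For this comparison we use the same coordinates and count the constant as a mandatory feature.

The reduction then forms a lifted vector $\tilde{\mathbf x}$. This vector lists all features and all imputations $z_{S,j}$ with $j\in S$, with a zero in place of anything that cannot be computed from the accepted application. The mean of lifted model $S$ is $\mu_S$ with those same zeros substituted.

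Corollary 3.1 of [1] imposes the assumptions of [4] on this lifted problem. In population form, they include:

- **(L1)** $\|\tilde{\mathbf x}\|\le C$, the lifted coefficient vectors have norm at most $B$, and $\mathbb E[\tilde{\mathbf x}\tilde{\mathbf x}^\top]\succeq I$.
- **(L2)** At almost every $\tilde{\mathbf x}$, each lifted model wins with probability at least $\alpha/N$ under fresh noise.

**Corollary 3.1 (Polynomial bounds under the hypotheses of [1]).** *Conditions (L1) and (L2) imply Assumption 3.2 and the hypothesis of Theorem 3.1(b), with $K=(4/\alpha)^{O(1)}$. Hence, under Assumption 3.1 and for $n\ge(Cd/\alpha)^{O(1)}$, with probability at least $.99$,*
$$\|\hat{\mathbf w}-\mathbf w\|^2\le\sigma^2\,\frac{(Cd/\alpha)^{O(1)}}{n},$$
*in time $\mathrm{poly}(n,d,1/\alpha,C,B/\sigma)$. In these bounds, $C$ may be replaced by any bound on the unlifted norm $\|\mathbf x\|$.*

This removes $2^k$ from the error and the running time. It also removes $\log n$ and $B$ from the error. Part (a) of Theorem 3.1 covers further cases, such as independent features, for which the lifted design is singular.

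Our proofs do not rely on the reduction. Its covariate $\tilde{\mathbf x}$ depends on $S^\star$, and hence on the noise, whereas [4] draws the noise independently of the covariates.

### 3.3 A power of $K$ is necessary

**Theorem 3.2 (Lower bound).** *There is an absolute constant $c>0$ such that the following holds for all large $k$ and all $\Delta\in[\log k/(c\sqrt k),\sqrt k]$. There are two instances with $d=k+2$, $\sigma=1$, $B=\Delta$, $C=4\sqrt d$ and advantage at most $\Delta$, such that:*

1. *they have identical conditional expectation functions;*
2. *both satisfy $\mathbb E[\mathbf z_\circ\mathbf z_\circ^\top]=I$ and $\mathbb E[\mathbf z\mathbf z^\top]\succeq I/2$;*
3. *every estimator using $n\le K^c$ observations has $\|\hat{\mathbf w}-\mathbf w\|\ge c\Delta$ with probability at least $1/3$ on one of them.*

Together with Theorem 3.1, this shows that the sample complexity of reaching error below $c\Delta$ is $\exp(\Theta(\Delta\sqrt k))$ throughout this range.

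The idea is that an income can be high either because the policy is generous or because the agent had many equally good applications to try. Secret sharing hides how many she had. The next lemma shows that the two explanations can give exactly the same income distribution.

**Lemma 3.4 (More attempts imitate a raise).** *For every $N_1,\beta>0$, there is a real random variable $V\ge N_1$ with $\mathbb E[\Phi(s)^V]=\Phi(s-\beta)^{N_1}$ for all $s\in\mathbb R$.*

### 3.4 Estimating $\mathbf w$ with unlabeled applications

Firms that compute conditional expectations may well have a census of complete feature vectors. If the learner has one too, the lower bound no longer applies.

**Theorem 3.3 (No dependence on $K$).** *Suppose Assumptions 3.1 and 3.2 hold, and $\mathbb E[\mathbf z\mathbf z^\top]\succeq\gamma I$ for a known $\gamma>0$. Given $n$ observations and $n$ further independent draws from $\mathcal D$, Algorithm 3 achieves*
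$$\mathbb E\|\hat{\mathbf w}-\mathbf w\|^2=O\!\left(\frac{C^2\big(B^2C^2+\sigma^2\log(4C^2/\gamma)\big)}{\gamma^2n}\right).$$
*It runs in time $2^k\,\mathrm{poly}(n,d)$ in general. It runs in time $\mathrm{poly}(n,d)$ if the optional features are independent given $\mathbf u$.*

If each optional feature takes two known values, no census is needed. The learner takes $\mathbf u$ from a spare observation, since $\mathbf u$ is not affected by selection. He then draws $x_1,\dots,x_k$ in order. The conditional law of $x_j$ is determined by the $j$th coordinate of $\mathbf z_{\{j,\dots,k\}}$.

## 4 Conclusion and Future Work

The $2^k$ obscuration patterns need not be treated as separate models. Under the hypotheses of [1], reweighting high offers gives the parametric rate in polynomial time. In general, the cost is governed by $K$, and unlabeled data remove this cost from the sample complexity.

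Three questions remain. First, we do not know whether the rate in Theorem 3.1(a) can be raised to $1/n$ with a polynomial constant. Second, Theorem 3.3 takes exponential time for general dependent features. Third, our hard instances store exponentially many bits in each real feature, so natural families such as correlated Gaussians may be easier.

## A Supplementary material

Throughout, $\sigma=1$. We write $M_q$ for the maximum of $q$ independent standard normals, and in particular $M_N=\max_S\varepsilon_S$. Note that $\|\mathbf z_S\|\le C$. Also, $C\ge1$ whenever $\mathbb E[\mathbf x\mathbf x^\top]\succeq I$.

### A.1 Gaussian estimates

Let $L:=-\log\Phi$ and $\kappa(s):=s+r(s)$. Then $L'=-r$ and $(\log r)'=-\kappa$. For a standard normal $Z$,
$$\kappa(s)=\mathbb E[s-Z\mid Z\le s]>0,\qquad \kappa'(s)=\operatorname{Var}(Z\mid Z\le s)\in(0,1).$$
Since $\kappa(0)=\sqrt{2/\pi}$, we have $\max(s,3/4)\le\kappa(s)\le s+1$ for $s\ge0$. The equation $NL(b)=1$ and the usual normal tail bounds give $b\ge1/4$, $b^2\le2\log N$ and $b=\Theta(\sqrt k)$.

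**Lemma A.1.** *For $s,t\ge0$:*

1. *$r(s+t)\le r(s)e^{-st-t^2/2}$ and $L(s+t)\le L(s)e^{-st-t^2/2}$;*
2. *$Nr(b+t)\ge\frac12e^{-(b+1)t-t^2/2}$;*
3. *$\Pr(|M_N-b|>t)\le2e^{-H(t)/6}$;*
4. *$r(s)/L(s)\le2(s+1)$.*

*Proof.* (1) Integrating $\kappa(s)\ge s$ gives the bound for $r$. Integrating that bound over $[s,\infty)$ gives the one for $L$.

(2) We have $r(b)=\int_b^\infty\kappa r\ge\kappa(b)L(b)$, so $Nr(b)\ge\max(b,3/4)$. Now integrate $\kappa(s)\le s+1$.

(3) By (1), the upper tail is at most $NL(b+t)\le e^{-H(t)/2}$. The lower tail equals $\exp(-NL(b-t))$. Convexity of $L$ gives $NL(b-t)\ge bt$, which is at least $H(t)/3$ when $t\le2b$. When $t>2b$, we have $NL(b-t)\ge(t-b)^2\ge H(t)/6$.

(4) Combine $r\le2\phi$, $L\ge1-\Phi$ and the Mills ratio bound $\phi(s)\le(s+1)(1-\Phi(s))$. ∎

### A.2 Algorithms

Let $\mathcal B$ be the ball of radius $B$ about the origin.

**Algorithm 1 (Find a threshold).** Input: $\eta$.

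1. Take $m=\lceil c_0d/\eta^2\rceil$ observations, where $c_0$ is a large absolute constant.
2. Let $t>0$ solve $H(t)=6\log(2000m)$, and put $\rho=\Delta+t+h$.
3. Use projected subgradient descent to find $\tilde{\mathbf w}\in\mathcal B$ that minimizes $\max_{i\le m}|y^{(i)}-b-\mathbf v^\top\mathbf z_\circ^{(i)}|$ over $\mathbf v\in\mathcal B$ to within $h$.
4. Return $\tau=\tilde{\mathbf w}^\top\mathbf z_\circ+b+3\rho$ and $T=6\rho$.

**Algorithm 2 (Calibrate).** Input: $\tau,\eta,T$.

1. Let $\hat\ell$ be the convex function, defined up to a constant, with
$$\nabla\hat\ell(\mathbf v)=\hat{\mathbb E}\big[\mathbf z_\circ-\min\{W_\tau(\mathbf v),3P\}\,\mathbf z\big].$$
2. Use averaged projected gradient descent to minimize $\hat\ell$ over $\mathcal B$ to within $\eta^2$, and return the result.

**Algorithm 3 (Match simulated agents).**

1. Let $t>0$ solve $H(t)=6\log(4C^2/\gamma)$. Put $y_0=b-t-3BC$, $\zeta=BC/n$ and $\mathbf v_1=0$.
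2. For $i=1,\dots,n$, take a fresh observation $(y,\mathbf z)$ and a fresh draw from $\mathcal D$. On that draw, simulate an agent who faces the policy $\mathbf v_i$ and accepts an offer within $\zeta$ of her best. Call her offer $y'$ and her expected feature vector $\mathbf z'$. Set
$$\mathbf g_i=(y'-y_0)_+\mathbf z'-(y-y_0)_+\mathbf z,\qquad \mathbf v_{i+1}=\operatorname{Proj}_{\mathcal B}\Big(\mathbf v_i-\frac4{\gamma i}\mathbf g_i\Big).$$
3. Return $\mathbf v_{n+1}$.

For Algorithms 1 and 2, we use the standard fact that projected subgradient descent minimizes a convex $\Lambda$-Lipschitz function over $\mathcal B$ to within $\epsilon$ in $O(1+B^2\Lambda^2/\epsilon^2)$ steps. The two Lipschitz constants are $C$ and $C(1+3P)$. This gives the stated running times.

### A.3 Missing proofs for Sections 3.1 and 3.2

*Proof of Lemma 3.1.* Given $\mathbf x$, the density of $(S^\star,y)$ at $(S,s)$ is
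$$\phi(s-\mu_S)\prod_{S'\ne S}\Phi(s-\mu_{S'})=r(s-\mu_S)A(s).$$
The weight cancels the factor $r(s-\mu_S)$. Taking $f=1$ gives the last claim. ∎

We record two consequences of validity. First, by Lemma A.1(1) and $r(b)\le1$, on $G$ and for $s$ in the window,
$$1-A(s)\le NL(b+t_\eta)\le\eta,\qquad r(s-\mu_S)\le\eta,\qquad W_\tau(\mathbf w)\le P. \tag{1}$$

Second, $\nabla W_\tau(\mathbf v)=-\kappa(y-\mathbf v^\top\mathbf z)W_\tau(\mathbf v)\mathbf z$. Suppose that $G$ holds, $y$ is in the window, and $\|\mathbf v-\mathbf w\|\le1/(CD)$. Then $0\le y-\mathbf v^\top\mathbf z\le b+T+1/4$. It follows that
$$\tfrac34\le\kappa(y-\mathbf v^\top\mathbf z)\le D,\qquad e^{-1}W_\tau(\mathbf w)\le W_\tau(\mathbf v)\le eW_\tau(\mathbf w). \tag{2}$$

*Proof of Lemma 3.2.* The capped weight is a nonincreasing function of $\mathbf v^\top\mathbf z$, so each observation contributes a convex term to $\hat\ell$. Write $W=W_\tau(\mathbf w)$ and $\bar{\mathbf z}=N^{-1}\sum_S\mathbf z_S$.

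*Gradient at $\mathbf w$.* The event $G$ is determined by $\mathbf u$, and $\mathbb E[\bar{\mathbf z}\mid\mathbf u]=\mathbf z_\circ$. On $G$ the cap is inactive. Lemma 3.1 and (1) give
$$\big\|\mathbb E[\mathbb 1_G(\mathbf z_\circ-W\mathbf z)]\big\|=\big\|\mathbb E[\mathbb 1_G(1-Q_\tau)\bar{\mathbf z}]\big\|\le C\eta .$$
Since $\mathbb E[W\mid\mathbf x]\le1$, the event $G^c$ contributes at most $2C\eta$ to the norm of the mean gradient. For the same reason, the gradient of a single observation has second moment at most $2C^2(1+3P)$. Hence $\mathbb E\|\nabla\hat\ell(\mathbf w)\|\le6C\eta$. By Markov's inequality, with probability at least $.999$,
$$\|\nabla\hat\ell(\mathbf w)\|\le6000\,C\eta. \tag{3}$$

*Curvature.* Obtain $\check{\mathbf x}_S$ from $\mathbf x$ by zeroing the coordinates in $S$ and doubling the other optional coordinates. This vector depends only on the revealed features, and its average over $S$ is $\mathbf x$. So, for a unit vector $\mathbf a$,
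$$1\le\mathbb E(\mathbf a^\top\mathbf x)^2=\frac1N\sum_S\mathbb E[(\mathbf a^\top\mathbf z_S)(\mathbf a^\top\check{\mathbf x}_S)]\le2C\Big(\frac1N\sum_S\mathbb E(\mathbf a^\top\mathbf z_S)^2\Big)^{1/2}.$$
With Lemma 3.1 and (1), this gives
$$\mathbb E[\mathbb 1_GW\mathbf z\mathbf z^\top]\succeq\Big(\frac1{4C^2}-2C^2\eta\Big)I.$$
The sample version of this matrix has mean squared Frobenius error at most $C^4P/n\le C^4\eta^2$. With probability at least $.999$, its error is at most $32C^2\eta$, and then it is at least $I/(8C^2)$.

By (2), the cap stays inactive on $G$ throughout the ball of radius $1/(CD)$ about $\mathbf w$. On this ball, the observations in $G$ contribute a Hessian of at least $\frac14\hat{\mathbb E}[\mathbb 1_GW\mathbf z\mathbf z^\top]$. The remaining terms are convex. So $\hat\ell$ is $\lambda$-strongly convex on this ball, with $\lambda=1/(32C^2)$.

*Conclusion.* Let $\delta=c_1C^3\eta\le1/(CD)$. The right side of (3) is at most $\lambda\delta/4$. Hence $\hat\ell(\mathbf v)-\hat\ell(\mathbf w)\ge\lambda\delta^2/4>\eta^2$ on the sphere $\|\mathbf v-\mathbf w\|=\delta$. By convexity, the same holds outside the sphere. Since $\mathbf w\in\mathcal B$, the output lies inside it. ∎

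*Proof of Lemma 3.3.* We have $|y-\mathbf w^\top\mathbf z_\circ-M_N|\le\Delta$. By Lemma A.1(3), with probability at least $.999$, the objective in Step 3 is at most $\Delta+t$ at $\mathbf w$. It is then at most $\rho$ at $\tilde{\mathbf w}$. So all $m$ observations lie in
$$G:=\{|(\tilde{\mathbf w}-\mathbf w)^\top\mathbf z_\circ|\le2\rho\}.$$
Slabs in $\mathbb R^d$ have VC dimension $O(d)$. By the Vapnik–Chervonenkis theorem, with probability at least $.999$, all their empirical frequencies are within $O(\sqrt{d/m})\le\eta$ of their probabilities. Thus $\Pr(G^c)\le\eta$ for a fresh agent.

On $G$, for $s$ in the window,
$$b+t\le b+\rho-\Delta\le s-\mu_S\le b+5\rho+\Delta+h\le b+6\rho,$$
and $t\ge t_\eta$. Finally, $H(h)\le1$ and $H(\Delta)=O(\log K)$, so
$$H(6\rho)\le108\big(H(\Delta)+H(t)+H(h)\big)=O(\log(Kd/\eta)).\qquad∎$$

*Proof of Theorem 3.1.* Each stage uses fresh observations.

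*Pilot.* For the threshold of Lemma 3.3, Lemma A.1(2) gives
$$P\le\frac2he^{5H(T)}=(Kd/\eta)^{O(1)},\qquad D=O\big(\sqrt k+\sqrt{\log(Kd/\eta)}\big).$$
Given $\delta\in(0,1)$, we can therefore choose $1/\eta=(KCd/\delta)^{O(1)}$ so that $c_1C^4D\eta\le\delta$. Lemma 3.2 then yields $\mathbf v_0$ with $\|\mathbf v_0-\mathbf w\|\le\delta$. This uses $(KCd/\delta)^{O(1)}$ observations and succeeds with probability at least $.996$. Below, $1/\delta=(KCd)^{O(1)}$, so at least $n/2$ observations remain. We condition on the success of the pilot.

*Recentering.* Suppose $\delta\le h/C$. For a new value of $\eta$, set
$$\tau=\mathbf v_0^\top\mathbf z_\circ+b+\Delta+h+t_\eta,\qquad a_0=2\Delta+4h,\qquad T=t_\eta+a_0 .$$
Both $\tau$ and $\tau+h$ are $(\eta,T)$-valid, with $G$ the whole space. By Lemma A.1(2),
$$\log(hP/2)\le\log(1/\eta)+t_\eta(1+a_0)+(b+1)a_0+a_0^2/2 .$$
Also,
$$t_\eta(1+a_0)\le\tfrac16t_\eta^2+\tfrac32(1+a_0)^2\le\tfrac13\log(1/\eta)+\tfrac32(1+a_0)^2.$$
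Hence, for some $\Pi_0=(Kd)^{O(1)}$ with $\Pi_0\ge1$,
$$P\le\Pi_0\,\eta^{-4/3},\qquad D=O\big(\sqrt k+\Delta+\sqrt{\log(1/\eta)}\big).$$
Neither $P$ nor $D$ depends on $\delta$.

*Part (a).* Take $\delta=h/C$ and $\eta=(4\Pi_0/n)^{3/10}$. Then $(1+P)/\eta^2\le n/2$. The condition $c_1C^4D\eta\le1$ holds once $n\ge(KCd)^{O(1)}$. Lemma 3.2 gives squared error at most $c_1^2C^6(4\Pi_0/n)^{3/5}$. The total failure probability is at most $.006$.

*Part (b).* Choose $1/\eta=(KCd)^{O(1)}$ so that $2C^2D\eta/h\le1/16$. Then choose
$$\delta=\frac{h}{96\,C^3D^2(1+P)}.$$
Let $\Sigma=\mathbb E[\mathbf z_\circ\mathbf z_\circ^\top]$, and define
$$\mathbf g(\mathbf v):=\frac{\mathbf z_\circ}h\Big[\big(Q_{\tau+h}-W_{\tau+h}(\mathbf v)\big)-\big(Q_\tau-W_\tau(\mathbf v)\big)\Big].$$
Lemma 3.1 gives $\mathbb E\mathbf g(\mathbf w)=0$. The Jacobian is
$$\nabla\mathbf g(\mathbf v)=h^{-1}\kappa(y-\mathbf v^\top\mathbf z)\big(W_{\tau+h}(\mathbf v)-W_\tau(\mathbf v)\big)\,\mathbf z_\circ\mathbf z^\top .$$
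Put $p_S(s)=A(s)\kappa(s-\mu_S)$. By Lemma 3.1 again,
$$\mathbb E\nabla\mathbf g(\mathbf w)=\mathbb E\Big[\frac1N\sum_S\mathbf z_\circ\mathbf z_S^\top\;\frac1{h^2}\int_\tau^{\tau+h}\big(p_S(s+h)-p_S(s)\big)\,ds\Big].$$
By (1), $|p_S(s)-(s-\mu_S)|\le D\eta$ on both windows. So the scalar factor multiplying $\mathbf z_\circ\mathbf z_S^\top$ is within $2D\eta/h$ of $1$. The tower property gives $\mathbb E[\mathbf z_\circ\mathbf z_S^\top]=\Sigma$, and therefore
$$\|\mathbb E\nabla\mathbf g(\mathbf w)-\Sigma\|\le1/16 .$$

Next, $(\kappa/r)'=(\kappa'+\kappa^2)/r$, and at most one of the two windows contains $y$. So (2) shows that, whenever $\|\mathbf v-\mathbf w\|\le\delta$,
$$\|\nabla\mathbf g(\mathbf v)-\nabla\mathbf g(\mathbf w)\|\le6C^3D^2P\delta/h\le1/16 .$$

Let $\hat{\mathbf g}$ and $\hat\Sigma$ be the sample versions of $\mathbb E\mathbf g$ and $\Sigma$ on the remaining observations. We have $\|\mathbf g(\mathbf w)\|\le C(1+P)/h$ and $\|\nabla\mathbf g(\mathbf w)\|_F\le C^2DP/h$. By Chebyshev's inequality, for $n\ge(KCd)^{O(1)}$, the following hold together with probability at least $.997$:
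$$\|\hat\Sigma-\Sigma\|\le\tfrac1{16},\qquad \|\nabla\hat{\mathbf g}(\mathbf w)-\mathbb E\nabla\mathbf g(\mathbf w)\|\le\tfrac1{16},\qquad \|\hat{\mathbf g}(\mathbf w)\|\le\frac{45\,C(1+P)}{h\sqrt n}\le\frac\delta4 .$$
Then $\|\hat\Sigma^{-1}\|\le2$, and $\|\nabla\hat{\mathbf g}(\mathbf v)-\hat\Sigma\|\le1/4$ on the ball of radius $\delta$ about $\mathbf w$.

Starting from $\mathbf v_0$, iterate $\mathbf v_{i+1}=\mathbf v_i-\hat\Sigma^{-1}\hat{\mathbf g}(\mathbf v_i)$. Integrating the Jacobian along the segment from $\mathbf w$ to $\mathbf v_i$ gives
$$\|\mathbf v_{i+1}-\mathbf w\|\le\tfrac12\|\mathbf v_i-\mathbf w\|+2\|\hat{\mathbf g}(\mathbf w)\| .$$
So the iterates stay in the ball. After $\lceil\log_2n\rceil$ steps, the error is at most $\delta/n+4\|\hat{\mathbf g}(\mathbf w)\|\le(KCd)^{O(1)}/\sqrt n$. The total failure probability is at most $.007$. ∎

*Proof of Corollary 3.1.* Given $\mathbf x$, every pattern wins with positive probability. So, for almost every $\mathbf x$, the norm bound in (L1) and condition (L2) apply at the lifted point of every pattern.

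When nothing is hidden, $\mathbf x$ is a subvector of $\tilde{\mathbf x}$. Also, $\mathbf w$ is a subvector of the coefficient vector of lifted model $\emptyset$. This gives Assumption 3.2. Since $\mathbf z_\circ$ is always computable, it is a fixed subvector of $\tilde{\mathbf x}$. Hence $\mathbb E[\mathbf z_\circ\mathbf z_\circ^\top]\succeq I$.

It remains to bound $K$. Let $Z$ be a standard normal independent of $M_q$. For $q\ge1$ and $t\ge0$,
$$\Pr(Z\ge t+M_q)=\int\phi(s+t)\Phi(s)^q\,ds=\frac{e^{-t^2/2}}{q+1}\,\mathbb Ee^{-tM_{q+1}} .$$
Gaussian concentration bounds the last expectation by $e^{-t\mathbb EM_{q+1}+t^2/2}$. It is also at most $e^{t^2/4}$, because a maximum dominates the average of two of its arguments. Moreover, $\mathbb EM_{q+1}=\Omega(\sqrt{\log(q+1)})$. Therefore, if the mean of one lifted model is at least $t$ below the means of $q\ge\max(1,N/4)$ others, (L2) forces
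$$t\sqrt k+t^2=O(\log(4/\alpha)). \tag{4}$$

For $k=1$, apply (4) at the lifted point where nothing is hidden, with $t=|\mu_\emptyset-\mu_{\{1\}}|$.

For $k\ge2$, let $a_j=w_jx_j\ge0$ and $a_{-j}=\sum_{i\in[k]\setminus\{j\}}a_i$. Consider the lifted point of the pattern $\{j\}$. For a model $S$ with $j\notin S$, neither $x_j$ nor any imputation of that model is computable. Its lifted mean is therefore the mandatory contribution plus $\sum_{i\in[k]\setminus(S\cup\{j\})}a_i$.

This sum is zero for $S=[k]\setminus\{j\}$. Pairing each $S$ with its complement in $[k]\setminus\{j\}$ shows that the sum is at least $a_{-j}/2$ for at least $N/4$ models. So (4) holds with $t=a_{-j}/2$.

Since $\sum_ia_i\le a_{-1}+a_{-2}$, we get $0\le\sum_ia_i\le\Delta$ almost surely, for some $\Delta$ with $\Delta\sqrt k+\Delta^2=O(\log(4/\alpha))$. Every conditional expectation of $\sum_ia_i$ lies in $[0,\Delta]$, so this $\Delta$ satisfies Definition 3.1. Now apply Theorem 3.1(b). ∎

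### A.4 Missing proofs for Section 3.3

A smooth function $f:(0,\infty)\to[0,\infty)$ is *Bernstein* if $(-1)^{i-1}f^{(i)}\ge0$ for all $i\ge1$. We use two standard facts [17, Chapters 1 and 3].

- Bernstein functions are closed under nonnegative linear combinations, composition and finite pointwise limits.
- If $f$ is Bernstein and $f(0+)=0$, then $e^{-f}$ is the Laplace transform of a probability distribution on $[0,\infty)$.

*Proof of Lemma 3.4.* The map $L:\mathbb R\to(0,\infty)$ is a decreasing bijection. Let $\psi=r\circ L^{-1}$. At $\lambda=L(s)$,
$$\psi'(\lambda)=\kappa(s)=\frac1{\Phi(s)}\int_{-\infty}^s\Phi(s')\,ds'=\int_0^\infty\frac{e^{-t}}{\psi(\lambda+t)}\,dt, \tag{5}$$
where the last step substitutes $\lambda+t=L(s')$.

We show by induction that $\psi$ is Bernstein. Both $\psi$ and $\psi'$ are positive. Suppose $(-1)^{i-1}\psi^{(i)}\ge0$ for $1\le i\le q$. Faà di Bruno's formula then gives $(-1)^q(1/\psi)^{(q)}\ge0$. So every $q$th forward difference of $(-1)^q/\psi$ is nonnegative. By (5), the same holds for $(-1)^q\psi'$. Letting the step size tend to zero gives $(-1)^q\psi^{(q+1)}\ge0$.

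Now let $f_\beta(\lambda)=L(L^{-1}(\lambda)-\beta)$. It solves $\partial_\beta f_\beta=\psi(f_\beta)$ with $f_0(\lambda)=\lambda$. Since $\psi$ is increasing and concave, it is Lipschitz on $[\lambda,\infty)$. So Euler's method converges, and $f_\beta$ is the pointwise limit of the $q$-fold compositions of $\mathrm{id}+(\beta/q)\psi$. Hence $f_\beta$ is Bernstein.

Since $f_\beta(0+)=0$, there is $V\ge0$ with $\mathbb Ee^{-\lambda V}=e^{-N_1f_\beta(\lambda)}$. Setting $\lambda=L(s)$ gives the stated identity. Finally, $f_\beta(\lambda)\ge\lambda$ implies $\mathbb Ee^{-\lambda(V-N_1)}\le1$ for all $\lambda>0$. Hence $V\ge N_1$ almost surely. ∎

*Proof of Theorem 3.2.* Let $a=c_2\Delta$, where the absolute constant $c_2>0$ is small enough that $a\le\min(b/4,\Delta/3)$. Put
$$\ell=ab,\quad \beta=\frac a{64},\quad N_1=Ne^{-\ell/4},\quad N_2=\lfloor Ne^{-\ell/8}\rfloor,\quad m=\Big\lfloor\frac{k-1}2\Big\rfloor,\quad J=\binom{k-1}m .$$
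Then $\ell=\Theta(\log K)$ and $\ell\le\frac12\log N$. By taking $c$ small, we may assume $\ell\ge100\log k$. Since $J\ge N/(2k)$, we have $e^\ell\le N_1\le N_2\le J$.

*Construction.* Instance $\omega\in\{\pm1\}$ has coefficient vector $\mathbf w^\omega=2a\,\mathbf e_1+(\omega\beta/2)\,\mathbf e_d$. Its features are generated as follows.

1. Independently draw $x_{k+1}$ uniformly from $[-\sqrt3,\sqrt3]$ and $x_d$ uniformly from $\{\pm1\}$.
2. If $\omega x_d=1$, let $V=N_1$. Otherwise, draw $V$ as in Lemma 3.4. Let $R=\min(\lceil V\rceil,N_2)$. Declare a uniformly random family of $R$ of the $m$-subsets of $\{2,\dots,k\}$ to be *active*.
3. Let $p=p(x_d)$ solve $p=(1-2p)\,\mathbb E[R\mid x_d]/J$. Note that $p\le2ke^{-\ell/8}$. Independently of the above given $x_d$, let $\theta$ equal $1$, $-1$ or $0$ with probabilities $p$, $p$ and $1-2p$. Set $x_1=1+\theta$.
4. Give each $U\subseteq\{2,\dots,k\}$ of size $m$ or $m+1$ a secret $\xi_U\in\{-1,0,1\}=\mathbb Z_3$. If $\theta=0$ and $U$ is active, let $\xi_U=1$. In all other cases, let $\xi_U=\theta$.
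5. Independently for each such $U$, give its members shares in $\mathbb Z_3$ that are uniform subject to having sum $\xi_U$.
6. For $2\le j\le k$, encode all shares held by $j$ as a number $\chi_j\in[1,2]$, using a fixed injection. With independent uniform signs $s_j$, set
$$x_j=\sqrt2\cos(\pi jx_{k+1}/\sqrt3)+s_j\chi_j .$$

Any proper subset of the shares of a secret is uniform and independent of that secret. So a revealed set $U\subseteq\{2,\dots,k\}$ discloses the secrets of its own subsets, and nothing further about $\theta$ or the active family.

*Conditional expectations.* A hidden $x_j$ with $j\ge2$ is imputed by its cosine term. Suppose $x_1$ is hidden and $U$ is the revealed subset of $\{2,\dots,k\}$. Then the conditional mean of $\theta$ is:

- $0$ if $|U|<m$, by symmetry;
- $\frac12$, $0$ or $-1$ if $|U|=m$ and $\xi_U$ is $1$, $0$ or $-1$ respectively, by the choice of $p$;
- $\theta$ itself if $|U|>m$, decoded from the first $m+1$ members of $U$.

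None of these rules depends on $\omega$. This proves claim 1.

The advantage is at most $2a\le\Delta$. Also $\|\mathbf w^\omega\|\le\Delta$ and $\|\mathbf x\|\le4\sqrt d$. The coordinates of $\mathbf z_\circ$ are $1$, the cosine terms, $x_{k+1}$ and $x_d$. These are orthonormal, so $\mathbb E[\mathbf z_\circ\mathbf z_\circ^\top]=I$.

*An active pattern wins.* Suppose $\theta=0$. Call a pattern active if it hides $x_1$ and reveals exactly an active set. The $R$ active patterns have mean $3a+\omega\beta x_d/2$, and every other pattern has mean lower by $a$.

By Lemma A.1(1) and $a\le b/4$, we have $NL(b+a/4)\le e^{-\ell/4}$ and $NL(b-3a/4)\ge e^{\ell/2}$. So an inactive pattern wins with probability at most
$$\Pr(M_N>b+a/4)+\Phi(b-3a/4)^{N_1}\le e^{-\ell/4}+\exp(-e^{\ell/4})\le2e^{-\ell/4}.$$

In particular, $z_1=3/2$ with probability $1-o(1)$, and always $z_1\in[0,2]$. So the second moment matrix of $(z_1,z_d)$ tends to $\operatorname{diag}(9/4,1)$. The triple $(S^\star,z_1,z_d)$ is independent of $x_{k+1}$ and the signs. Hence the other coordinates of $\mathbf z$ are orthogonal to $z_1$, to $z_d$ and to each other, and have second moments at least $1$. This completes claim 2.

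*Indistinguishability.* Given $\theta=0$, the revealed set $U$ of the best active pattern is uniform among $m$-sets. It is independent of the mandatory features, of $R$ and of that pattern's noise. The only secret it discloses is $\xi_U=1$. So, given the mandatory features, the best active application has the same law in both instances and is independent of its offer. That offer is $3a+\omega\beta x_d/2+M_R$.

We now replace $M_R$ by a variable whose distribution function given $V$ is $\Phi^V$. This has two costs in total variation.

The first cost comes from the cap $N_2$, which matters only when $\omega x_d=-1$. For large $k$, Lemma A.1(4) gives $NL(b-\beta)\le e^{4b\beta}=e^{\ell/16}$. Lemma 3.4 at $s=b$ then gives
$$\mathbb E[1-e^{-V/N}]\le N_1L(b-\beta)\le e^{-3\ell/16}.$$
By Markov's inequality, $\Pr(V>N_2)=O(e^{-\ell/16})$.

The second cost comes from rounding. Write $M_{\lceil V\rceil}$ as the maximum of independent variables with distribution functions $\Phi^V$ and $\Phi^{\lceil V\rceil-V}$, the latter being $-\infty$ if $V$ is an integer. The latter is the larger with probability $(\lceil V\rceil-V)/\lceil V\rceil\le e^{-\ell}$.

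After this replacement, Lemma 3.4 shows that the offer has distribution function $\Phi(\,\cdot-3a-\beta/2)^{N_1}$, whatever the values of $\omega$ and $x_d$. We add to these two costs the probabilities that $\theta\ne0$ and that an inactive pattern wins. The laws of one observation in the two instances are then within total variation $O(ke^{-\ell/16})\le e^{-\ell/32}$.

For small $c$ and $n\le K^c$, the laws of the two datasets are therefore within total variation $1/3$. Since $\|\mathbf w^{+1}-\mathbf w^{-1}\|=\beta$, every estimator errs by at least $\beta/2\ge c\Delta$ with probability at least $1/3$ on one of the instances. ∎

### A.5 Missing proof for Section 3.4

*Proof of Theorem 3.3.* Let $F(\mathbf v)=\max_S(\mathbf v^\top\mathbf z_S+\varepsilon_S)$, so that $y=F(\mathbf w)$. Let $q(s)=\frac12(s-y_0)_+^2$, which is convex and nondecreasing.

*Quadratic growth.* Fix $\mathbf v\in\mathcal B$, and put $e=(\mathbf v-\mathbf w)^\top\mathbf z$. Then $|e|\le2BC$. The pattern $S^\star$ is still available under $\mathbf v$, so $F(\mathbf v)\ge y+e$.

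If $M_N\ge b-t$, then $y-y_0\ge2BC$, and so $q$ is exactly quadratic between $y$ and $y+e$. Therefore
$$q(F(\mathbf v))\ge q(y)+q'(y)e+\tfrac12e^2\,\mathbb 1\{M_N\ge b-t\}.$$
Lemma A.1(3) gives $\Pr(M_N<b-t)\le\gamma/(2C^2)$. Taking expectations,
$$\mathbb Eq(F(\mathbf v))-\mathbb Eq(F(\mathbf w))-(\mathbf v-\mathbf w)^\top\mathbb E[q'(y)\mathbf z]\ge\frac\gamma4\|\mathbf v-\mathbf w\|^2. \tag{6}$$

*Convergence.* Let
$$\Lambda=4BC+t+\big(\mathbb E(M_N-b)^2\big)^{1/2}=O\Big(BC+\sqrt{\log(4C^2/\gamma)}\Big).$$
Then $\mathbb E[q'(F(\mathbf v))^2]\le\Lambda^2$ for all $\mathbf v\in\mathcal B$. Hence $\mathbb E\|\mathbf g_i\|^2\le4C^2\Lambda^2$.

Let $\tilde F$ be the function $F$ of the agent simulated at step $i$. We have $\tilde F(\mathbf w)\ge y'+(\mathbf w-\mathbf v_i)^\top\mathbf z'$ and $y'\ge\tilde F(\mathbf v_i)-\zeta$. Since $q$ is convex and nondecreasing,
$$q'(y')(\mathbf v_i-\mathbf w)^\top\mathbf z'\ge q(y')-q(\tilde F(\mathbf w))\ge q(\tilde F(\mathbf v_i))-q(\tilde F(\mathbf w))-\zeta\, q'(\tilde F(\mathbf v_i)).$$
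Combining this with (6) gives
$$\mathbb E[\mathbf g_i^\top(\mathbf v_i-\mathbf w)\mid\mathbf v_i]\ge\frac\gamma4\|\mathbf v_i-\mathbf w\|^2-\zeta\Lambda.$$

Let $E_i=\mathbb E\|\mathbf v_i-\mathbf w\|^2$ and $\Gamma=72C^2\Lambda^2/\gamma^2$. Projection does not increase the distance to $\mathbf w$, and $\zeta\le C^2\Lambda/(\gamma n)$. So, for $i\le n$,
$$E_{i+1}\le(1-2/i)E_i+\Gamma/i^2.$$
This gives $E_{i+1}\le\Gamma/i$, directly for $i=1,2$ and by induction afterwards. The case $i=n$ is the claimed error bound.

*Simulation.* In general, we enumerate the $N$ patterns. If the optional features are independent given $\mathbf u$, then
$$\mathbf v^\top\mathbf z_S=\mathbf v^\top\mathbf z_\circ+\sum_{j\in[k]\setminus S}v_j(x_j-z_{\circ,j}).$$
Round each summand to the nearest multiple of $\zeta/k$. Every subset sum changes by at most $\zeta/2$. Before rounding, every subset sum has absolute value at most $2BC$. So the rounded sums take only $O(kn)$ values.

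The subset-sum dynamic program counts the number $N_s$ of patterns with each rounded sum $s$. For each nonempty class, draw its largest noise as $\Phi^{-1}(U_s^{1/N_s})$, where the $U_s$ are independent and uniform on $(0,1)$. Select the class that maximizes $s$ plus this noise. Then draw a uniform member of that class by backtracking through the table.

Within a class, the pattern with the largest noise is uniform and independent of the value of that noise. So this procedure samples the exact winner of the rounded problem, together with its noise. Its unrounded offer is within $\zeta$ of the best offer, as Algorithm 3 requires. The time is $\mathrm{poly}(n,d)$. ∎
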